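\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}

\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\cf}[1]{\texttt{#1}}

\title{Acquire-Retire without Atomic Copy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The acquire-retire interface of Blelloch and Wei keeps a shared resource from being destructed while another process is using it. They showed that, in sequentially consistent shared memory with pointer-width read, write and CAS, acquire, release and retire can take constant time and eject can take expected constant time. If every retire comes with an eject, then $P$ processes that each protect at most $c$ resources need only $O(cP^2)$ space and delay only $O(cP^2)$ retires. Their proof rests on an atomic copy primitive, which in turn rests on a weak LL/SC object with its own memory manager.

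We give a short, direct proof of the same theorem in the same model, using none of these layers. An acquire is six shared reads and writes and carries no version number. A reclaiming process that wants to help an acquire first attaches a tag to it, and one tag, chosen by the pigeonhole principle, serves for an entire scan.
\end{abstract}

\section{Introduction}

A process that reads a handle from a shared location and then uses the resource behind it can race with a process that overwrites the handle and destructs the resource. Blelloch and Wei~\cite{BW20} capture protection against these \emph{read-destruct races} with four operations. Readers bracket their accesses with \emph{acquire} and \emph{release}. Writers pass overwritten handles to \emph{retire}, and get them back from \emph{eject} once it is safe to destruct them. In between, the retire is \emph{delayed}. Their main theorem, from which they derive their results on memory reclamation, stacks, queues, reference counting and ownership, is the following.

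\begin{result}[Acquire-Retire]\label{res:main}
In the model described below, let $P$ processes each protect at most $c$ resources at a time. For any number of resources and locations, the acquire-retire interface has a linearizable implementation with:
\begin{enumerate}
\item $O(1)$ worst-case time for acquire, release and retire,
\item $O(1)$ expected time for eject,
\item $O(cP^2)$ space overhead and $O(cP^2)$ delayed retires, provided every retire comes with an eject, and
\item only single-word (pointer-width) read, write and CAS.
\end{enumerate}
\end{result}

The hard case is a reader that stalls after reading a handle but before announcing it. The proof in~\cite{BW20} removes this case by citing a constant-time atomic copy~\cite{BWcopy}. That primitive is built on a weak LL/SC object. The LL/SC object is built on pools of buffers, which are recycled by a second hazard-pointer scheme with its own deamortized set difference. Each layer needs its own correctness proof.

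Our contribution is a self-contained proof of Result~\ref{res:main} that replaces all of this machinery by the code in Figure~\ref{fig:scan} and three short lemmas. It follows from two observations.

First, announcements do not have to be atomic objects. A scan only has to report the handles of acquires that are outstanding for its whole duration, and it may report other words too. So it can report both the handle that the reader found and a handle that a helper found on the reader's behalf, and leave the choice to the reader.

Second, the reader does not have to defend against slow helpers. A helper must not deliver an old handle to a new acquire, and the usual defense is to give each request a fresh tag. Finding a fresh bounded tag in constant time takes incremental bookkeeping. We leave requests untagged and let the \emph{scanner} attach the tag. A scan takes $\Theta(cP)$ steps anyway, so it can simply read the $P$ tags in use and pick a different one.

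As a by-product, acquire, release and retire use no CAS.

\paragraph{Model and Assumptions.}
We use the model of~\cite{BW20}: $P$ asynchronous processes, sequentially consistent shared memory, and linearizability~\cite{HW90} as the correctness condition. Time counts local and shared instructions, and space counts local and shared words. A handle is an arbitrary word; we reserve neither a bit nor a value. Randomness is used only for a local hash table.

We make precise two assumptions that the original construction also needs. First, \emph{every retire comes with an eject} means that, for some constant $b$, retires outnumber ejects by at most $b$ in any run of consecutive calls by one process. Calling eject directly before or after each retire gives $b\le 2$. Second, reading a deallocated location does not fault, although it may return any word. A late helper can make such a read, both here and in the atomic copy of~\cite{BWcopy}.

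\section{Acquire-Retire}

We begin by restating the specification from~\cite{BW20}.

\begin{definition}[Acquire-Retire Specification]\label{def:spec}
The interface has four operations.
\begin{itemize}
\item \cf{acquire(ptr, i)}, for $0\le i<c$, returns the handle stored at \cf{ptr}.
\item \cf{release(i)} is paired with the caller's latest acquire with index $i$. For each index, a process alternates between acquire and release.
\item \cf{retire(h)} is called after an atomic update has overwritten the handle $h$ in some location, and is paired with that update.
\item \cf{eject()} either returns $\bot$, or returns a handle $h$ and is paired with an earlier \cf{retire(h)}.
\end{itemize}
Pairings are one-to-one. An acquire is \emph{linked} to the first update of its location that follows it, and through the pairings to at most one retire and at most one eject. An implementation is correct if every execution has a linearization, and a pairing of ejects with retires, in which every acquire that is linked to an eject is released before that eject.
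\end{definition}

An acquire and its linked retire have the same handle. Several retires of one handle may be delayed at once.

\subsection{Related Work}

Announcing handles and scanning the announcements goes back to hazard pointers~\cite{Michael04} and pass-the-buck~\cite{HLMM05}, where a reader may have to retry indefinitely. Posting the source address so that others can finish the read is the idea behind atomic copy~\cite{BWcopy}, on which later work has continued to rely~\cite{ABW21,BigAtomics}. We take that idea, as well as the multiset difference and the incremental eject, from Blelloch and Wei.

The closest earlier simplification is Khuong's~\cite{Khuong20}. He also removes the LL/SC and copy layers and has reclaimers help readers directly, and our acquire has the same outline as his. He stops late helpers with a generation counter. That suffices in practice, but it is an unbounded counter, which Result~\ref{res:main} excludes. Wait-Free Eras and Crystalline~\cite{NR20,NR21} likewise help readers using increasing tags, and they need double-width CAS.

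Bounding tags by announcing them is a technique of Anderson and Moir~\cite{AM95}, also used in~\cite{JP03,AW15}. These algorithms spread the search for a free tag over many operations, and adding them to Khuong's scheme would put that bookkeeping inside acquire. Jafarizadeh~\cite{Jaf26} picks one of $P+1$ labels by a full scan, as we do, in a lock-free protocol where the issuer of a request picks the label. Storing a process id in the CAS word and the value elsewhere appears in~\cite{JP03}. Letting another process fill in a missing stamp appears, with unbounded timestamps, in~\cite{Wei21}. What we believe is new is to have the helper supply a bounded tag after the request is posted, once per scan, together with the short proof that this allows.

\subsection{Implementing the Acquire-Retire Interface}

There are $N=cP$ \emph{slots}, $c$ for each process. Slot $s$ has a control word \cf{state[s]} that holds one of four kinds of value: \cf{IDLE}, \cf{OPEN}, a \emph{tag}, or a process \emph{id}. Each process owns $P+1$ tags, and no tag has two owners. Addresses and handles are kept in separate words.

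Figure~\ref{fig:scan} shows acquire, release and the scan. Every shared access in it is a separate step. An acquire posts its address, opens its slot, and reads a handle into \cf{own[s]}. If by then some process $q$ has \emph{closed} the slot by installing its id, the acquire returns $q$'s offer. Otherwise it returns its own handle.

\begin{figure}[t]
\small
\begin{verbatim}
 1  shared variables:
 2    word state[N], H[P];                     // initially IDLE
 3    T* src[N];  T own[N], offer[N][P];

 4  T acquire(T* ptr, int i) {
 5    int s = c*pid + i;
 6    src[s] = ptr;
 7    state[s] = OPEN;
 8    own[s] = *ptr;
 9    word w = state[s];
10    return isId(w) ? offer[s][w] : own[s]; }

11  void release(int i) { state[c*pid + i] = IDLE; }

12  list<T> scan() {
13    list<T> plist = empty;
14    read H[0..P-1];  word mine = a tag of pid that was not read;
15    for (int s = 0; s < N; s++) {
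16      CAS(&state[s], OPEN, mine);            // stamp
17      word t = state[s];
18      H[pid] = t;
19      if (isTag(t) && state[s] == t) {       // validate
20        offer[s][pid] = *src[s];
21        CAS(&state[s], t, pid); }            // close
22      word w = state[s];
23      if (isId(w)) { plist.add(own[s]); plist.add(offer[s][w]); } }
24    return plist; }
\end{verbatim}
\caption{Acquire, release and scan for process \cf{pid}. \cf{T} is the type of handles.}
\label{fig:scan}
\end{figure}

A scan first chooses a tag. This is always possible, since line~14 reads only $P$ values. The scan then makes one \emph{visit} (lines 16--23) to each slot. It does not close an open slot directly, because a delayed CAS from \cf{OPEN} could hit a later acquire and deliver an outdated offer. Instead it \emph{stamps} the slot with its tag, which is harmless however late it happens. It then announces and validates whichever tag the slot holds, prepares an offer, and tries to close the slot.

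Figure~\ref{fig:eject} shows retire and eject. The procedure \cf{ejectAll} takes the current retired list as its batch and then scans. It holds back one copy of a handle for each copy that the scan reports, and frees the rest. Each eject advances the caller's \cf{ejectAll} by a constant number $K$ of \emph{units}, where a unit is $O(1)$ instructions and $O(1)$ hash-table operations. An iteration of lines 35--38 is one unit. A process runs one scan at a time, but its own acquires and releases may occur in the middle of that scan.

\begin{figure}[t]
\small
\begin{verbatim}
25  local variables:
26    list<T> rlist, flist;                    // initially empty

27  void retire(T h) { rlist.add(h); }

28  optional<T> eject() {
29    if no ejectAll is in progress, start one;
30    run it for K units, or until it ends;
31    return flist.empty() ? none : flist.pop(); }

32  void ejectAll() {
33    list<T> batch = rlist;  rlist = empty;   // O(1) move
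34    table count = multiplicities of the words in scan();
35    while (!batch.empty()) {
36      T h = batch.pop();
37      if (count[h] > 0) { count[h]--; rlist.add(h); }
38      else flist.add(h); } }
\end{verbatim}
\caption{Retire and eject. A key that is absent from \cf{count} has count $0$ and is not inserted.}
\label{fig:eject}
\end{figure}

\subsection{Correctness and Bounds}

The \emph{session} of an acquire lasts from its write on line~7 until the paired release writes \cf{IDLE}, or forever if there is no such release. The sessions of a slot $s$ are disjoint, and outside them \cf{state[s]} is \cf{IDLE}. During a session \cf{src[s]} is constant, and only lines 16 and~21 change \cf{state[s]}. Hence within a session the state moves only forward along
\begin{equation}\label{eq:order}
\cf{OPEN}\;\longrightarrow\;\text{a tag}\;\longrightarrow\;\text{an id}.
\end{equation}

\begin{lemma}\label{lem:closed}
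If a visit to $s$ lies within one session of $s$, then it reads an id on line~22.
\end{lemma}

\begin{proof}
After line~16 the state is not \cf{OPEN}, so $t$ is a tag or an id. If it is an id, we are done by~\eqref{eq:order}. If it is a tag, then either line~21 installs an id, or line 19 or~21 finds that the state has moved on from $t$, necessarily to an id.
\end{proof}

The next lemma is the heart of the proof. It says that a late helper cannot close a new session.

\begin{lemma}\label{lem:fresh}
If the CAS on line~21 succeeds, then it is in the same session as the validation on line~19 that preceded it.
\end{lemma}

\begin{proof}
Suppose process $q$ validates tag $t$ on slot $s$ at time $\tau$, in session $\sigma$, and its CAS succeeds at time $\tau'$, in a later session. Then \cf{H[q]} equals $t$ throughout $[\tau,\tau']$. The owner of $t$ stamped it on $s$ twice: once in $\sigma$ before $\tau$, and once between $\tau$ and $\tau'$. A scan visits $s$ only once, so these stamps belong to two different scans of that process.

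The visit that made the first stamp had not finished at time $\tau$. Otherwise it would lie within $\sigma$, and by Lemma~\ref{lem:closed} and~\eqref{eq:order} the state at $\tau$ would be an id rather than $t$. So the second scan began after $\tau$, and it executed line~14 between $\tau$ and $\tau'$. It therefore read $t$ in \cf{H[q]} and did not choose $t$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:handle}
Let $a$ be a call of \cf{acquire(ptr, i)} that uses slot $s$, has session $\sigma$, and returns $h$. Then
\begin{enumerate}
\item[(a)] some process read $h$ from \cf{*ptr} between lines 7 and~9 of $a$, and
\item[(b)] every visit to $s$ that lies within $\sigma$ adds $h$ to its \cf{plist}.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $a$ does not read an id on line~9. Then $h$ is the handle that $a$ read on line~8, which gives~(a). A visit within $\sigma$ reads an id on line~22 by Lemma~\ref{lem:closed}, so by~\eqref{eq:order} that read follows line~9 of $a$. From then until $\sigma$ ends, \cf{own[s]} equals $h$, which gives~(b).

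Now suppose that $a$ reads the id $q$, so $q$ closed $\sigma$ before line~9 of $a$. By Lemma~\ref{lem:fresh}, $q$ executed lines 19--21 within $\sigma$. It therefore found \cf{ptr} in \cf{src[s]}, and copied \cf{*ptr} to \cf{offer[s][q]} between lines 7 and~9 of $a$. Only $q$ writes this word, and only after validating a tag in \cf{state[s]}, which cannot happen again in $\sigma$. So the word keeps its value for the rest of $\sigma$, and $a$ returns that value, which gives~(a). By Lemma~\ref{lem:closed} and~\eqref{eq:order}, a visit within $\sigma$ reads $q$ on line~22 and then reads the same value, which gives~(b).
\end{proof}

\paragraph{Proof of Result~\ref{res:main}.}
We first prove safety. Fix an execution. Linearize each acquire that returns at the read given by Lemma~\ref{lem:handle}(a), and discard acquires that never return. Linearize release, retire and eject at lines 11, 27 and~31. Every acquire then returns the current contents of its location, and is linearized within its session.

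Call a retire \emph{blocked} while some acquire linked to it is unreleased. All acquires linked to a retire precede it, so a retire that is unblocked stays unblocked. For the analysis, label each entry created on line~27 with the retire that created it, and pair each eject with the label of the entry it returns. We may permute the labels of equal handles in a batch. It suffices to do so in such a way that only unblocked labels enter \cf{flist}.

Consider the moment when the scan on line~34 returns. Fix a handle $h$, and suppose $k$ copies of $h$ in the batch have blocked labels. For each of these labels choose an unreleased acquire linked to it. These $k$ acquires return $h$, and they are distinct because an acquire is linked to at most one retire. Each precedes its retire, which precedes the scan, so its session contains the whole scan. They therefore occupy $k$ different slots, and by Lemma~\ref{lem:handle}(b) the scan reports $h$ at least $k$ times. Line~37 thus holds back at least $k$ copies of $h$, and we put the blocked labels on these copies. This establishes Definition~\ref{def:spec}.

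We now turn to the four numbered claims.

\emph{(1) Acquire, release and retire.} Each is straight-line code of constant length.

\emph{(2) Eject.} An eject performs at most $K$ units, so it is enough that a table operation takes $O(1)$ expected time. The table has at most $2N$ keys. We use chaining with $2^\ell=\Theta(N)$ buckets, and hash a $W$-bit key $x$ to the top $\ell$ bits of $\alpha x \bmod 2^W$ for a random odd $\alpha$. Two distinct keys collide with probability at most $2/2^\ell$~\cite{DHKP97}. We draw $\alpha$ afresh after each scan returns, when the sequence of table operations and its division into units are already fixed. Each operation therefore examines $O(1)$ keys in expectation.

\emph{(3) Space and delayed retires.} Line~14 takes $O(P)$ units with a local Boolean array, and the visits and the initialization of the table take $O(N)$. So an \cf{ejectAll} on a batch of size $m$ takes $O(N+m)$ units. Choose $K$, depending only on $b$, so that this is at most $KN$ whenever $m\le 3N+b$.

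We claim that every batch has size at most $3N+b$. The first has size at most $b$. If a batch obeys the bound, its \cf{ejectAll} ends within $N$ ejects, so the process makes at most $N+b$ retires before the next \cf{ejectAll} starts. Line~37 holds back at most $2N$ entries, so the next batch obeys the bound as well. It also follows that \cf{batch} and \cf{rlist} together never hold more than $(3N+b)+(N+b)=4N+2b$ entries.

Initially, and whenever an eject returns $\bot$, \cf{flist} is empty, so the process has at most $4N+2b$ delayed retires. Since the most recent such moment every eject has returned a handle, so this number has grown by at most $b$. Summing over processes, at most $4cP^2+3bP$ retires are ever delayed at once. Each process needs $O(N)$ local words for its lists and table, and the shared arrays take $cP^2+3cP+P$ words. The total is $O(cP^2)$.

\emph{(4) Primitives.} The code uses only reads, writes and CAS on single words. A control word has $2+P+P(P+1)$ possible values. This is at most the number of words in the shared arrays, so a word that can hold a pointer can hold a control value. If these values are encoded as consecutive integers, then \cf{isId} and \cf{isTag} are range checks. \qed

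\section{Conclusion}

We have proved the acquire-retire bounds of Blelloch and Wei directly from read, write and CAS. The only ABA problem in the construction is a late CAS by a helper. One tag per scan rules it out, because a scan's tag is gone from a slot by the time the scan leaves that slot. The interface is unchanged, so the implementation can replace the original one in the applications of~\cite{BW20}.

\end{document}
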